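# Polylogarithmically Many Newton Steps Solve Square Gaussian Linear Programs of the Kuhn–Quandt Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dense random linear program $\max\{e^Tx \mid Ax\le e,\ x\ge0\}$ is considered in its equivalent form as a matrix game. The matrix $A$ is $N\times N$, with independent Gaussian entries of common mean and unit variance. We prove that, in exact arithmetic, a primal-dual barrier method using ordinary full Newton steps finds the exact optimum in $O(\log^{15}N)$ steps, both in expectation and with high probability. To our knowledge, all earlier rigorous bounds on the number of Newton steps for dense random problems grow as a power of the dimension. The proof constructs, at points of the central path, a norm in which the dimension enters the analysis of Newton's method only through its logarithm.

**Key Words.** Linear programming, Interior method, Newton method, Average-case analysis, Random matrix game.

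## 1. Introduction

Ever since Karmarkar's work [11], interior methods have been observed to need far fewer iterations than can be guaranteed. For a problem with $n$ inequalities, the classical analyses [12], [16], [17] allow about $\sqrt n$ Newton steps for each halving of the duality gap. Practical codes usually finish in a few dozen steps.

Iri and Imai [9] raised this question at an early stage. In their Section 10 they tested the multiplicative barrier function method on the dense random problems of Kuhn and Quandt [13], [2], with square matrices of order $N\le50$. They observed about $N^{0.5}$ iterations, against about $N^{1.5}$ simplex pivots. This leaves the two methods level if one iteration costs as much as $N$ pivots. It is natural to ask whether such problems really require a power of $N$ Newton steps.

Two kinds of answer have been given. Mizuno, Todd, and Ye [15] showed that $O(\log n)$ steps per halving can be anticipated if the scaled constraint subspace is drawn afresh at random at every iteration. As they pointed out, this is a heuristic, since the iterates depend on one fixed matrix. The rigorous probabilistic analyses [1], [21] of Todd's models [20], and the smoothed analysis [6], bound the accuracy that must be reached. They retain the worst-case reduction rate, and hence a factor of at least $\sqrt n$. More recently, Jiang, Kyng, and Zöcklein [10] obtained a worst-case method with logarithmically many outer iterations, but it recenters by randomized coordinate mirror descent instead of Newton steps.

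We prove a polylogarithmic bound for ordinary Newton steps, the matrix being drawn only once (Theorem 6.1). The matrix is square, as in the experiments of [9], but its entries are Gaussian rather than uniform integers. The steps are the primal-dual Newton steps of [12], [16], not the iteration of [9], and the arithmetic is exact.

Several ingredients are borrowed. Expanding an iteration over trees for a matrix conjugated by random signs is familiar from approximate message passing [5]. Conditioning on a stationary point by the Kac–Rice formula, and the "cavity fields" used in Section 9, come from spin glass theory; see, e.g., [7]. The value of Gaussian games is studied in [3], and we claim no novelty for Proposition 7.1. The new ingredients are the adapted norm, and the comparison of the projection at a central point with a sign-symmetric projection.

Part I (Sections 2–5) is deterministic. Part II (Sections 6–13) treats the random problems.

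# Part I. Theory

## 2. Problem

We write $e$ for the all-ones vector and $|\cdot|$ for the Euclidean norm. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\Pi_u$ is the orthogonal projection onto $u^\perp$. Products, quotients, and powers of vectors are taken componentwise.

For an $N\times N$ matrix $A$, consider the dual pair

$$\min\{\beta \mid t\equiv\beta e-Ax\ge0,\ x\ge0,\ e^Tx=1\},\tag{2.1}$$

$$\max\{\alpha \mid s\equiv A^Ty-\alpha e\ge0,\ y\ge0,\ e^Ty=1\}.\tag{2.2}$$

Their common optimum $v$ is the value of the game $A$. If $v>0$ and $x^*$ solves (2.1), then $x^*/v$ solves $\max\{e^Tx\mid Ax\le e,\ x\ge0\}$. If $v\le0$, the latter problem is unbounded.

Put $n=2N$, $z=(x,t)$, and $\zeta=(s,y)$. The feasible directions are given by

$$\Delta t=\Delta\beta\,e-A\Delta x,\qquad \Delta s=A^T\Delta y-\Delta\alpha\,e,\qquad e^T\Delta x=e^T\Delta y=0.\tag{2.3}$$

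The vectors $\Delta z$ and $\Delta\zeta$ fill two mutually orthogonal subspaces of dimension $N$.

For each $\mu>0$ there is a unique positive feasible pair with $z\zeta=\mu e$, the *central pair*. Writing $\gamma=y^TAx$, we have there

$$\alpha=\gamma-N\mu\le v\le\gamma+N\mu=\beta.\tag{2.4}$$

Its primal part also minimizes the multiplicative barrier function $(\beta-\beta_0)^{n+1}/\prod_i z_i$ of [9] for the lower bound $\beta_0=\alpha-\mu$.

At the central pair, let $P=P(\mu)$ be the orthogonal projection onto $\{\Delta z/z\}$. Then $Q=I-P$ projects onto $\{\Delta\zeta/\zeta\}$. Differentiating $z\zeta=\mu e$ gives

$$\frac{d\log z}{d\log\mu}=Pe,\qquad\frac{d\log\zeta}{d\log\mu}=Qe.\tag{2.5}$$

Adding a constant to all the entries of $A$ adds it to $\alpha,\beta,\gamma,v$, and leaves $z,\zeta,P$ unchanged.

## 3. An Adapted Norm and Its Construction

We call a norm $\|\cdot\|_*$ on $\mathbf R^n$ *adapted to $P$ with constant $K\ge1$* if $\|e\|_*=1$ and, for all $f$ and $g$,

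$$\|f\|_\infty\le\|f\|_*\le|f|,\qquad\|fg\|_*\le\|f\|_*\|g\|_*,\qquad\|Pf\|_*,\ \|Qf\|_*\le K\|f\|_*.\tag{3.1}$$

The maximum norm is always adapted with constant $\sqrt n$. To do better, we need only control the vectors that can be built from $e$ by products and applications of $P$.

Let $\tau$ be a rooted tree with $|\tau|$ edges. Let $\tau_1,\dots,\tau_k$ be the subtrees rooted at the children of its root, and define

$$\tau(P)=\prod_{i=1}^k\bigl(P\,\tau_i(P)\bigr),\tag{3.2}$$

the empty product being $e$. Put $D=\lceil\log_2n\rceil$.

**PROPOSITION 3.1.** *Let $K\ge1$. If $\|\tau(P)\|_\infty\le K^{|\tau|}$ whenever $|\tau|\le D$, then $P$ has an adapted norm with constant $3K$.*

PROOF. We first show by induction that $|\tau(P)|\le(2K)^{|\tau|}$ when $|\tau|\ge D$. For $|\tau|=D$ this follows from $\sqrt n\le2^D$.

Let $|\tau|>D$. If the root has one child, use $\|P\|\le1$. Otherwise $\tau(P)$ is the product of the vectors of two smaller trees. If one of them has at least $D$ edges, bound its vector in the Euclidean norm and the other in the maximum norm. If neither has, then $|\tau(P)|\le\sqrt nK^{|\tau|}\le(2K)^{|\tau|}$.

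Thus all the vectors $\pm\tau(P)/(2K)^{|\tau|}$ lie in $[-1,1]^n$. Together with the Euclidean unit ball, they form a symmetric set which contains $e$ and is closed under products and under $P/(2K)$. Its closed convex hull has the same properties. Take this hull as the unit ball. Then $P$ has norm at most $2K$, and $Q$ has norm at most $2K+1$. □

## 4. Algorithm

The *Newton step toward $\mu$* from a positive feasible pair adds to it the solution of (2.3) and

$$\zeta\,\Delta z+z\,\Delta\zeta=\mu e-z\zeta.\tag{4.1}$$

Put $\delta=1/(200n)$ and $\ell=\lceil\log_2\log_2(1/\delta)\rceil$. A positive feasible pair is *$\mu$-centered* if $|z\zeta/\mu-e|\le\delta$.

1. **Start.** Take $x=y=e/N$, $\alpha=y^TAx-N\mu$, and $\beta=y^TAx+N\mu$. Here $\mu$ is the first of $1,2,4,\dots$ for which this pair is $\mu$-centered.
2. **Test.** For each $i$, impose the equation $\zeta_i=0$ if currently $z_i>\zeta_i$, and $z_i=0$ otherwise. If these equations, with the equality constraints, determine a feasible pair, output it and stop. It is complementary and therefore optimal.
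3. **Stage.** For $\theta=1,\frac12,\frac14,\dots$, try $\ell$ Newton steps toward $2^{-\theta}\mu$, starting from the current pair. Accept the first trial which stays positive and ends at a $2^{-\theta}\mu$-centered pair. Replace $\mu$ by $2^{-\theta}\mu$ and return to 2.

No knowledge of the distribution of $A$, or of an adapted norm, is used.

## 5. Convergence

**PROPOSITION 5.1.** *Suppose that the current pair is $\mu$-centered and that $P(\mu)$ has an adapted norm with constant $K\le\sqrt n$. Then every trial with $\theta\le1/(64K^2)$ is accepted.*

PROOF. Write the current pair as $\bar z(e+u)$, $\bar\zeta(e+u')$, where $(\bar z,\bar\zeta)$ is the central pair. With $f_0=u+u'$ we have $u=Pf_0$ and $u'=Qf_0$.

We first bound $f_0$. Put $\rho=z\zeta/\mu-e$, so that $u'=(\rho-u)/(e+u)$. From $u^Tu'=0$ we obtain

$$S^2\equiv\sum_i\frac{u_i^2}{1+u_i}=\sum_i\frac{\rho_iu_i}{1+u_i}.$$

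Both $|u_i|$ and $|u_i|/(1+u_i)$ are at most $|u_i|/\sqrt{1+u_i}+u_i^2/(1+u_i)$. Hence $S^2\le\delta(S+S^2)$ and $|u|\le S+S^2\le2\delta$. The same holds for $u'$, so that

$$\|f_0\|_*\le|f_0|\le3\delta\le\frac1{64K^2}.$$

In these coordinates, the trial is Newton's method for the equation

$$R(f)\equiv(1-2^{-\theta})e+f+(Pf)(Qf)=0.\tag{5.1}$$

As long as $\|f\|_*\le1/(4K^2)$, the derivative $R'(f)$ differs from the identity by at most $1/2$ in the adapted norm. The Newton correction $g$ then satisfies $\|g\|_*\le2\|R(f)\|_*$, and $R(f+g)=(Pg)(Qg)$.

Put $\varepsilon_k=4K^2\|R(f_k)\|_*$. We have $\varepsilon_0\le1/6$ and, by induction,

$$\varepsilon_{k+1}\le\varepsilon_k^2,\qquad\|f_k\|_*\le\frac1{64K^2}+\sum_{i<k}\frac{\varepsilon_i}{2K^2}<\frac1{4K^2}.$$

In particular $\|Pf_k\|_\infty,\|Qf_k\|_\infty\le1/4$, so all the pairs are positive. The final centering error is $2^\theta|R(f_\ell)|\le\sqrt n\,6^{-2^\ell}\le\sqrt n\,\delta^2\le\delta$. □

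Thus a stage has $\theta\ge1/(128K^2)$ and costs $O(\ell\log 2K)$ Newton steps. In every case $\theta\ge1/(128n)$.

**PROPOSITION 5.2.** *Suppose that (2.1) and (2.2) are nondegenerate, with optimum pair $(z^*,\zeta^*)$, and put $\omega=\min_i(z_i^*+\zeta_i^*)$. Then the test succeeds whenever $\mu<\omega^2/(8n^2)$.*

PROOF. By orthogonality, $z^{*T}\zeta+z^T\zeta^*=z^T\zeta\le2n\mu$. If $z_i^*>0$, then $\zeta_i\le2n\mu/\omega$, and so $z_i\ge\mu/(2\zeta_i)\ge\omega/(4n)>\zeta_i$. The case $\zeta_i^*>0$ is symmetric. Hence the test selects the optimum basis. □

# Part II. Random Problems

## 6. Design of the Probabilistic Analysis

**THEOREM 6.1.** *Let $A$ be an $N\times N$ matrix with independent Gaussian entries of common mean and unit variance. In exact arithmetic, the algorithm of Section 4 almost surely stops with the optimum solutions of (2.1) and (2.2). For every $p>0$ there is a constant $C_p$ such that, for all large $N$, it takes at most*

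$$C_p(\log N)^{14}(\log\log N)^2$$

*Newton steps with probability at least $1-N^{-p}$. The expected number of Newton steps is also $O((\log N)^{14}(\log\log N)^2)$.*

By the invariance noted in Section 2, we may take $A=G$, a standard Gaussian matrix. Fix an integer $B\ge1$. From now on $C$ and $c$ denote positive constants which depend at most on $B$ and may change from line to line. We assume $N$ to be large in terms of $B$.

The main estimate is the following.

**PROPOSITION 6.2.** *For each fixed $\mu\in[N^{-B},N]$, with probability at least $1-N^{-B}$, the projection $P(\mu)$ has an adapted norm with constant $C(\log N)^{13/2}$.*

This would be easy if the law of $P$ were invariant under conjugation by random signs (Section 8). That symmetry is not available, because the central pair depends on $G$. We therefore compute the law of $G$ given the central pair (Section 9) and show that no coordinate of $x$ or $y$ is exceptionally large (Section 10). We then show that the dependence contributes only bounded corrections along five known vectors (Section 11).

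Besides Gaussian concentration, we use three published inequalities.

**(i) Gordon's inequality** [8], in the form given in [19]. Let $S$ be a compact set of unit vectors, let $\psi$ be continuous on $S\times S$, and let $g,h$ be independent standard Gaussian vectors. Then

$$\Pr\Bigl(\min_{x\in S}\max_{y\in S}[y^TGx+\psi]<0\Bigr)\le2\Pr\Bigl(\min_{x\in S}\max_{y\in S}[g^Ty+h^Tx+\psi]\le0\Bigr).$$

**(ii) Šidák's inequality** [18]. Centered jointly Gaussian variables $g_i$ satisfy $\Pr(|g_i|\le c_i\text{ for all }i)\ge\prod_i\Pr(|g_i|\le c_i)$.

**(iii) The graph sum bound** [14]. Take a connected multigraph without a cut edge, loops being allowed. Let each edge $ab$ carry an $n\times n$ matrix $M^{ab}$ of operator norm at most 1. Then

$$\Bigl|\sum_\iota\prod_{ab}M^{ab}_{\iota(a)\iota(b)}\Bigr|\le n,$$

where $\iota$ runs over all maps from the vertices to $\{1,\dots,n\}$.

## 7. The Value and the Optimum Solution

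**PROPOSITION 7.1.** *For $0\le\lambda\le\sqrt N$, we have $\Pr(|v|>\lambda/N)\le C\exp(-c\lambda^2)$.*

PROOF. Apply (i) to the set of nonnegative unit vectors, with $\psi=(\lambda/N)(e^Tx)(e^Ty)$. The event $v<-\lambda/N$ implies the event on the left of (i).

On the right, choose $y=g_+/|g_+|$, where the subscripts $\pm$ denote positive and negative parts. Except with probability $\exp(-cN)$, we have $e^Ty\ge\sqrt N/2$. The min-max is then at least

$$|g_+|-|(h+\varepsilon e)_-|,\qquad\varepsilon=\lambda/(2\sqrt N).$$

Both terms are 1-Lipschitz. The mean of the first is at least $\sqrt{N/2}-1$. The mean of the second is at most $\sqrt{N(1/2-c\varepsilon)}\le\sqrt{N/2}-c\lambda$. Concentration gives the bound for the lower tail. The substitution $G\mapsto-G^T$ gives it for the upper tail. □

Almost surely the problem is nondegenerate, and so are those obtained by deleting a row or a column, because the relevant minors are nonzero polynomials in $G$.

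**PROPOSITION 7.2.** *For $0<\varepsilon<1$, we have $\Pr(\omega\le\varepsilon)\le5N^{3/2}\sqrt\varepsilon$.*

PROOF. If $s_j^*>0$, then $(y^*,v)$ solves the dual problem with column $j$ deleted. That solution is independent of column $j$, and its $y$ has norm at least $N^{-1/2}$. Hence $\Pr(0<s_j^*\le\varepsilon)\le\varepsilon\sqrt N$. The same holds for each $t_i^*$.

Next fix a basis whose set $J$ of columns has size $k\ge2$. Write these columns as $me^T+RU$, where $Ue=0$, $\|U\|_F=1$, and $R>0$. Then $R^2$ is a chi-square variable with $N(k-1)\ge2$ degrees of freedom, independent of $m$, $U$, and the other columns. Condition on the latter.

In the basic solution, $y,s,t$ do not depend on $R$, and $x_J=e/k+\xi/R$ for a fixed $\xi\perp e$. Thus $\min x_J=(1-R_0/R)/k$ for a fixed $R_0\ge0$. Optimality of the basis involves $R$ only through the condition $R>R_0$, and under that condition

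$$R^2-R_0^2\le2N\|G\|_F^2\min x_J.$$

The hazard rate of $R^2$ is at most $1/2$. Hence, given that the basis is optimal, the event $\|G\|_F^2\min x_J\le\sqrt{N\varepsilon}$ has probability at most $N^{3/2}\sqrt\varepsilon$. When $k=1$, the positive component of $x^*$ equals 1.

The same argument applies to $y^*$. Finally, $\Pr(\|G\|_F^2>\sqrt{N/\varepsilon})\le N^{3/2}\sqrt\varepsilon$ by Markov's inequality. Adding these bounds proves the proposition. □

## 8. Random Signs

A *labeled tree* carries a vector of $[-1,1]^n$ at each vertex. Its vector is defined by (3.2), with the label of the root as an additional factor.

**PROPOSITION 8.1.** *Let $\tilde P$ be a fixed orthogonal projection, and let $\Sigma$ be diagonal with independent uniform signs. Let $\tau$ be a labeled tree with $d\ge1$ edges, and let $L\ge d$. Then*

$$\Pr\bigl(\|\tau(\Sigma\tilde P\Sigma)\|_\infty>(9L)^d\bigr)\le n3^{-L}.$$

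PROOF. Choose an even $m$ with $L\le md\le3L$, and glue $m$ copies of $\tau$ at their roots. The quantity $\sum_i\tau(\Sigma\tilde P\Sigma)_i^m$ is a sum over the maps $\iota$ from the vertices of this tree to $\{1,\dots,n\}$. The signs enter each term only through $\prod_{a\in O}\sigma_{\iota(a)}$, where $O$ is the set of vertices of odd degree. The root has even degree, so $|O|\le md$.

Let $\kappa_j$ be the cumulants of a uniform sign; they vanish for odd $j$. By the moment-cumulant formula,

$$\mathbf E\prod_{a\in O}\sigma_{\iota(a)}=\sum_{\mathcal P}\prod_{V\in\mathcal P}\kappa_{|V|}\,\mathbf 1[\iota\text{ is constant on }V],$$

where $\mathcal P$ runs over the partitions of $O$ into blocks of even size.

For each $\mathcal P$, identify the vertices within every block. The resulting multigraph is connected and all its degrees are even, so it has no cut edge. Regard the labels as loops carrying diagonal matrices. By (iii), the sum over $\iota$ has absolute value at most $n$.

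Since $\sum_j|\kappa_j|u^j/j!=-\log\cos u$, the sum $\sum_{\mathcal P}\prod_V|\kappa_{|V|}|$ equals $|O|!$ times a Taylor coefficient of $\sec u$. These coefficients are at most 1. Therefore

$$\mathbf E\sum_i\tau(\Sigma\tilde P\Sigma)_i^m\le n\,(md)!\le n(3L)^{md},$$

and Markov's inequality completes the proof. □

## 9. The Law of the Central Pair

Fix $\mu\in[N^{-B},N]$. Let $\Omega$ be the set of $w=(x,y,\gamma)$ with $x,y>0$, $e^Tx=e^Ty=1$, and $\gamma\in\mathbf R$, equipped with its Euclidean volume. Given $w$, define $s=\mu/x$, $t=\mu/y$, $\alpha=\gamma-N\mu$, $\beta=\gamma+N\mu$, and

$$r=\beta e-t,\qquad r'=\alpha e+s.$$

The point $w$ describes the central pair of $G$ exactly when $Gx=r$ and $G^Ty=r'$. Since $y^Tr=x^Tr'=\gamma$, these matrices are

$$G(w,H)=G_0+\Pi_yH\Pi_x,\qquad G_0=\frac{\Pi_yr\,x^T}{|x|^2}+\frac{y\,r'^T}{|y|^2},\tag{9.1}$$

with $H$ arbitrary. The two summands of $G(w,H)$ are orthogonal, and

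$$\|G_0\|_F^2=\frac{|r|^2}{|x|^2}+\frac{|r'|^2}{|y|^2}-\frac{\gamma^2}{|x|^2|y|^2}.\tag{9.2}$$

Henceforth $H$ is a standard Gaussian matrix. Put

$$T(G)=\begin{pmatrix}\operatorname{diag}(\mu/x^2)&G^T\\-G&\operatorname{diag}(\mu/y^2)\end{pmatrix}.$$

Let $\mathcal J(G)>0$ be the determinant of the compression of $T(G)$ to $e^\perp\times e^\perp$. Let $\Omega_0$ be the part of $\Omega$ where all $x_j,y_i\ge N^{-B-2}$ and $|\gamma|\le N$.

**PROPOSITION 9.1.** *For every measurable set $\mathcal F$ of matrices,*

$$\Pr(G\in\mathcal F)=\int_\Omega\pi(w)\,\mathbf E\bigl[\mathbf 1_{\mathcal F}(G(w,H))\,\mathcal J(G(w,H))\bigr]\,dw,\tag{9.3}$$

*where the weight is*

$$\pi(w)=N(2\pi)^{1/2-N}(|x||y|)^{1-N}\exp(-\|G_0\|_F^2/2).$$

*Moreover, if $\|G(w,H)\|\le N$, then $w\in\Omega_0$ and*

$$\mathcal J(G(w,H))\le N^C\det T(H).\tag{9.4}$$

PROOF. The central point $w(G)$ is the unique zero of

$$\Phi(G,w)=\bigl(\Pi_e(G^Ty-\mu/x),\ -\Pi_e(Gx+\mu/y),\ y^TGx-\gamma\bigr).$$

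The derivative in $w$ is block triangular, with absolute determinant $\mathcal J(G)$.

The adjoint of the derivative in $G$ maps $(u,u',\lambda)\in e^\perp\times e^\perp\times\mathbf R$ to $yu^T-u'x^T+\lambda yx^T$. The projection from $e^\perp$ to $x^\perp$ multiplies volume by $1/(\sqrt N|x|)$. Hence this adjoint multiplies volume by

$$\frac{|y|^{N-1}}{\sqrt N|x|}\cdot\frac{|x|^{N-1}}{\sqrt N|y|}\cdot|x||y|=\frac{(|x||y|)^{N-1}}N.$$

The coarea formula for the smooth map $G\mapsto w(G)$, whose fibers are (9.1), now gives (9.3).

If $\|G\|\le N$, then $|\gamma|\le N$ and $s_j,t_i\le2N+N\mu$, so that $w\in\Omega_0$.

Both $T=T(G(w,H))$ and $T(H)$ have quadratic forms at least $\mu|u|^2$. When the subspace of a compression is enlarged by one dimension, the determinant is multiplied by a Schur complement. This factor is at least $\mu$ for either matrix, and for $T$ it is at most $\|T\|^2/\mu\le N^C$. The two matrices have the same compression to $\{e,x\}^\perp\times\{e,y\}^\perp$, which has codimension at most 4. This proves (9.4). □

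Define a measure on $\Omega_0$ by $\nu(dw)=\pi(w)\,\mathbf E\det T(H)\,dw$. Given $\Lambda\ge1$, call $h\in\mathbf R^N$ *typical* if

- $\|h\|_\infty\le\Lambda$ and $|e^Th|\le\Lambda\sqrt N$;
- at least $N/10$ of its coordinates are $\ge1$, and at least $N/10$ are $\le-1$.

**PROPOSITION 9.2.** *We have $\nu(\Omega_0)\le N^C$. Furthermore, there is a $\Lambda=C\sqrt{\log N}$ with the following property. With probability at least $1-N^{-B-4}$, there are typical vectors $h,h'$ and numbers $\chi,\chi'\ge0$ such that the central pair satisfies*

$$|y|\,h=\frac\mu x-\chi x+\alpha e,\qquad|x|\,h'=\frac\mu y-\chi'y-\beta e,\tag{9.5}$$

$$\chi|x|=-y^Th',\qquad\chi'|y|=-x^Th.\tag{9.6}$$

PROOF. Put $d=\mu/x^2$ and $d'=\mu/y^2$. A Gaussian determinant of order $k$ has mean square $k!$. Expanding in principal minors, we get

$$\mathbf E\det T(H)=\sum_{k=0}^Nk!\sum_{|I|=|J|=k}\ \prod_{j\notin J}d_j\prod_{i\notin I}d_i'.\tag{9.7}$$

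For each $k$, choose $a,b\ge0$ with

$$ab=k,\qquad a-b=\frac\gamma{|x||y|}.$$

Put $\chi=a|y|/|x|$ and $\chi'=b|x|/|y|$, and define $h,h'$ by (9.5). Thus

$$h=\frac{r'}{|y|}-\frac{ax}{|x|},\qquad h'=-\frac r{|x|}-\frac{by}{|y|}.$$

Using $y^Tr=x^Tr'=\gamma$ and (9.2), we obtain (9.6) and the identity

$$|h|^2+|h'|^2=\|G_0\|_F^2+2k.\tag{9.8}$$

Since $\chi\chi'=k$, the $k$th term of (9.7) is at most $k!\,k^{-k}\prod_j(d_j+\chi)\prod_i(d_i'+\chi')$, with $0^0=1$. Also $k!\,k^{-k}\le3\sqrt N\exp(-k)$. By (9.8), the density of $\nu$ is therefore at most $8N^{3/2}\sum_kq_k$, where

$$q_k=(2\pi)^{-N}\exp\Bigl(-\frac{|h|^2+|h'|^2}2\Bigr)\prod_j\frac{d_j+\chi}{|y|}\prod_i\frac{d_i'+\chi'}{|x|}.$$

To integrate $q_k$, replace $|x|$ and $|y|$ throughout its definition by free parameters $\rho$ and $\rho'$, and let $x,y$ range over all positive vectors. For fixed $(\rho,\rho',\gamma)$, the map $(x,y)\mapsto(h,h')$ acts coordinatewise and is strictly decreasing. Its absolute Jacobian is the product appearing in $q_k$. Hence $q_k\,dx\,dy$ is the pullback of the standard Gaussian measure under an injective map.

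Consider the region where $N^{-B-2}\le x_j,y_i\le2$, $N^{-1/2}\le\rho,\rho'\le2$, and $|\gamma|\le N$. There the functions $h$, $h'$, and $\log q_k$ are $N^C$-Lipschitz. So we can choose $\varepsilon=N^{-C}$ such that, for $w\in\Omega_0$ and $\lambda\in[0,\varepsilon]^4$, moving the arguments to

$$(x+\lambda_1e,\ y+\lambda_2e,\ \rho=|x|+\lambda_3,\ \rho'=|y|+\lambda_4,\ \gamma)$$

changes $q_k$ by a factor of at most 2, and each coordinate of $h,h'$ by at most $1/N$. This map of $(w,\lambda)$ is injective, with Jacobian $N$.

Average over $\lambda$, and integrate first in $(x,y)$ and then in $(\rho,\rho',\gamma)$. For measurable $\Omega'\subset\Omega_0$ this gives

$$\int_{\Omega'}q_k\,dw\le N^C\Pr\Bigl(\inf_{w\in\Omega'}\|g-(h,h')(w)\|_\infty\le1/N\Bigr),\tag{9.9}$$

where $g$ is standard Gaussian in $\mathbf R^{2N}$. Taking $\Omega'=\Omega_0$ proves the first assertion.

Now let $\Omega'$ be the set where no $k$ makes both $h$ and $h'$ typical. The probability in (9.9) is then at most $CN\exp(-(\Lambda-1)^2/2)+\exp(-cN)$. By (9.3) and (9.4), the second assertion fails with probability at most

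$$N^C\nu(\Omega')+\Pr(\|G\|>N).$$

The last term is at most $\exp(-cN)$. None of these constants depends on $\Lambda$, so a sufficiently large multiple of $\sqrt{\log N}$ will do. □

## 10. Flatness of the Central Pair

Call the central pair *$\Theta$-flat* if

$$\|x\|_\infty\le\Theta|x|/\sqrt N,\qquad\|y\|_\infty\le\Theta|y|/\sqrt N.$$

Since $|x|^2\le\|x\|_\infty$, flatness implies

$$Nx_j\le\Theta^2,\qquad Nx_j^2/|x|^2\le\Theta^2,\tag{10.1}$$

and likewise for $y$.

**PROPOSITION 10.1.** *For each fixed $\mu\in[N^{-B},N]$, the central pair is $\Theta$-flat with $\Theta=C(\log N)^{3/2}$, except with probability $N^{-B-1}$.*

PROOF. We may assume $\|G\|\le N$ and, by Proposition 7.1, $|v|\le N^{-1/2}$. We use Proposition 9.2 at no more than $N^2$ values of $\mu$. Note that $|x|,|y|\ge N^{-1/2}$, so (9.6) gives $\chi,\chi'\le\Lambda\sqrt N$. From (9.5),

$$\mu\Bigl(\frac1{x_{\min}}-\frac1{x_{\max}}\Bigr)+\chi(x_{\max}-x_{\min})\le2\Lambda|y|.\tag{10.2}$$

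*Case 1: $\mu>8\Lambda N^{-3/2}$.* We show that $x_{\max},y_{\max}\le2/N$. For $\mu\ge4$ this follows from $s_j,t_i\ge N(\mu-2)$.

Otherwise we use downward induction along the values $\mu\exp(j/n)$, starting with the first which is at least 4. If the bound holds at one value, then by (2.5) it holds with $4/N$ at the next smaller value. There $|y|\le2/\sqrt N$, so (10.2) gives $1/x_{\min}-1/x_{\max}\le N/2$. Since $x_{\min}\le1/N$, we recover $x_{\max}\le2/N$. The argument for $y$ is the same.

*Case 2: $\mu\le8\Lambda N^{-3/2}$.* By (2.4), both $\beta$ and $-\alpha$ are at most $17\Lambda/\sqrt N$. Some index $i$ has $h_i'\le-1$ and $y_i\le10/N$. For this index, (9.5) gives $|x|\le\beta+\chi'y_i$. With the symmetric argument, we obtain

$$|x|,\ |y|\le27\Lambda/\sqrt N.\tag{10.3}$$

Next we bound $\chi$ from below. By (9.5), $y_i$ decreases as $h_i'$ increases. Hence all the terms are nonnegative in

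$$S\equiv\frac1{2N}\sum_{i,l}(y_i-y_l)(h_l'-h_i')=\frac{e^Th'}N+\chi|x|.$$

The indices with $h_i'\le-1$ carry at least $1/10$ of the mass of $y$. Those among them with $y_i\ge1/(20N)$ carry at least $1/20$. For such an $i$ and any $l$ with $h_l'\ge1$, we claim that

$$y_i-y_l\ge cy_i/\Lambda.$$

This is clear if $y_l\le y_i/2$. Otherwise, note that $y_l\le10/N$, since at least $N/10$ coordinates exceed it. Thus $1/(40N)\le y_l\le y_i\le20/N$, and

$$y_i-y_l=\frac{|x|(h_l'-h_i')}{\mu/(y_iy_l)+\chi'}\ge\frac c{\Lambda N},$$

which proves the claim.

Summing over these pairs gives $S\ge c/\Lambda$. Since $|e^Th'|/N\le\Lambda/\sqrt N$, it follows that $\chi|x|\ge c/\Lambda$. Now (10.2) and (10.3) yield

$$x_{\max}\le\frac1N+C\Lambda^2|x||y|\le\frac{C\Lambda^3|x|}{\sqrt N}.$$

The argument for $y$ is the same. □

## 11. Comparison with a Sign-Symmetric Projection

Fix $w$ and write $G=G(w,H)$. Let $\tilde P$ be the orthogonal projection onto

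$$\mathcal U=\{(\xi/x,\,-H\xi/t)\mid\xi\in\mathbf R^N\},\qquad\text{where}\quad\mathcal U^\perp=\{(H^T\eta/s,\,\eta/y)\mid\eta\in\mathbf R^N\}.$$

Changing the signs of rows and columns of $H$ replaces $\tilde P$ by $\Sigma\tilde P\Sigma$. It preserves both the law of $H$ and $\det T(H)$.

For $f\in\mathbf R^n$, write $Pf=\Delta z/z$ and $Qf=\Delta\zeta/\zeta$ as in (2.3), and decompose

$$\Delta x=\kappa x+\xi,\quad\xi\perp x,\qquad\Delta y=\kappa'y+\eta,\quad\eta\perp y.$$

Say that $H$ *fits* $f$ if

$$|y^TH\xi|\le\mu|f|,\qquad|\eta^THx|\le\mu|f|.\tag{11.1}$$

Put $\bar x=x/\|x\|_\infty$ and $\bar y=y/\|y\|_\infty$.

**PROPOSITION 11.1.** *Suppose that $w$ is $\Theta$-flat, that $\alpha\le0\le\beta$, and that $H$ fits $f$. Then*

$$Pf=g+\tilde P(f-g-g'),\tag{11.2}$$

*where each of $g,g'$ is a linear combination of $e$, $(\bar x,0)$, $(\bar x^2,0)$, $(0,\bar y)$, $(0,\bar y^2)$ whose coefficients have absolute sum at most $18\Theta^3\|f\|_\infty$.*

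PROOF. Assume $\|f\|_\infty=1$, so that $|Pf|,|Qf|\le\sqrt n$. By (9.1),

$$G\xi=H\xi+\frac{\lambda y}{|y|^2},\qquad\lambda=r'^T\xi-y^TH\xi=s^T\Delta x-\kappa\gamma-y^TH\xi.$$

Substituting this and $Gx=\beta e-t$ into (2.3) gives

$$Pf=(\xi/x,\,-H\xi/t)+g,\qquad g=\kappa e+\frac1\mu\Bigl(0,\ (\Delta\beta-\kappa\beta)y-\frac{\lambda y^2}{|y|^2}\Bigr).$$

We bound the coefficients. Flatness gives $|\kappa|\le\|x\|_\infty|Pf|/|x|\le2\Theta$. Multiplying the equation for $\Delta t$ by $y^T$ gives

$$\Delta\beta=y^T\Delta t+s^T\Delta x=\mu e^TPf.$$

Thus $|\Delta\beta|\le n\mu$, and similarly $|s^T\Delta x|\le n\mu$. The assumption $\alpha\le0\le\beta$ gives $|\alpha|,|\beta|,|\gamma|\le n\mu$. With (11.1), both $|\Delta\beta-\kappa\beta|$ and $|\lambda|$ are at most $4\Theta n\mu$. The bound for $g$ follows from (10.1).

In the same way,

$$Qf=(H^T\eta/s,\,\eta/y)+g',\qquad g'=\kappa'e+\frac1\mu\Bigl((\kappa'\alpha-\Delta\alpha)x+\frac{\lambda'x^2}{|x|^2},\ 0\Bigr),$$

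where $\Delta\alpha=-\mu e^TQf$ and $\lambda'=-t^T\Delta y-\kappa'\gamma-\eta^THx$. The same bounds apply. Since $Pf-g\in\mathcal U$ and $Qf-g'\in\mathcal U^\perp$, equation (11.2) follows. □

PROOF OF PROPOSITION 6.2. Take $\Theta$ from Proposition 10.1, and put

$$L=5BD^2,\qquad K_0=9L,\qquad K_1=55\Theta^3K_0=O((\log N)^{13/2}).$$

Let $\mathcal B$ be the event that the central pair is $\Theta$-flat but some unlabeled tree with $|\tau|\le D$ has $\|\tau(P)\|_\infty>K_1^{|\tau|}$. By Propositions 3.1 and 10.1, it suffices to prove $\Pr(\mathcal B)\le2N^{-B-1}$.

*Step 1: moving the value to zero.* Let $\mathcal E$ be the event $\alpha\le0\le\beta$. Write $G=G'+m\,ee^T$, where $m$ is the mean of the entries. Then $m$ is Gaussian with variance $N^{-2}$ and independent of $G'$, while $\mathcal B$ depends only on $G'$.

By Proposition 7.1, $|v(G')|\le C\sqrt{\log N}/N$ except with probability $N^{-B-1}$. Given such a $G'$, the event $\mathcal E$ says that $m$ lies in an interval of length $n\mu$ containing $-v(G')$. This has probability at least $N^{-C}$. Hence

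$$\Pr(\mathcal B)\le N^{-B-1}+N^C\Pr(\mathcal B\cap\mathcal E).\tag{11.3}$$

*Step 2: the symmetric model.* Fix $w$. Consider the trees with at most $D$ edges whose labels are among

$$0,\quad e,\quad(\bar x^k,0),\quad(0,\bar y^k)\qquad(1\le k\le2D).$$

There are $\exp(O(D\log D))$ of them. Call $H$ *good* if $\|\tau'(\tilde P)\|_\infty\le K_0^{|\tau'|}$ for all these trees $\tau'$. Averaging over the signs of the rows and columns of $H$ and using Proposition 8.1, we get

$$\mathbf E\bigl[\mathbf 1[H\text{ is not good}]\det T(H)\bigr]\le2^{-L}\,\mathbf E\det T(H).\tag{11.4}$$

*Step 3: transferring one tree.* Suppose that $G(w,H)\in\mathcal B\cap\mathcal E$, and let $\tau$ be the first violating tree in some fixed order. The evaluation of $\tau(P)$ applies $P$ to at most $D$ vectors $f$. We claim that, if $H$ fits all of them, then $H$ is not good.

Suppose that it is good. Give a linear combination $\sum c_{\tau'}\tau'(\tilde P)$ the weight $\sum|c_{\tau'}|K_0^{|\tau'|}$, which bounds its maximum norm. We show by induction that an intermediate vector built with $d$ applications of $P$ is such a combination, with weight at most $K_1^d$, trees of at most $d$ edges, and label exponents at most $2d$.

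For a product of two vectors, the trees are glued at their roots. The weights multiply, while the edge counts and the exponents at the root add. For an application of $P$, equation (11.2) gives a combination of weight at most

$$K_1^d\,(18\Theta^3+K_0+36\Theta^3K_0)\le K_1^{d+1}.$$

Thus $\|\tau(P)\|_\infty\le K_1^{|\tau|}$. This contradiction proves the claim.

*Step 4: the probability of fitting.* The tree $\tau$ and its vectors $f,\xi,\eta$ are determined by $\Pi_yH\Pi_x$. The vectors $\Pi_xH^Ty$ and $\Pi_yHx$ are independent of this matrix. Moreover, $|\xi|,|\eta|\le|f|$ and $|x|,|y|\le1$.

Given $G(w,H)$, the variables in (11.1) are therefore centered and jointly Gaussian, with standard deviations at most $|f|$. By (ii), all the at most $2D$ conditions hold with conditional probability at least

$$(N^{-B}/2)^{2D}\ge2^{-4BD^2}.$$

Together with Step 3, this gives

$$\mathbf 1_{\mathcal B\cap\mathcal E}(G(w,H))\le2^{4BD^2}\Pr\bigl(H\text{ is not good}\mid G(w,H)\bigr).$$

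Insert this in (9.3), noting that $\mathcal J$ is a function of $w$ and $G(w,H)$. Then apply (9.4) and (11.4). We obtain

$$\Pr(\mathcal B\cap\mathcal E)\le\Pr(\|G\|>N)+N^C2^{4BD^2-L}\nu(\Omega_0)\le\exp(-cN)+N^C2^{-D^2}.$$

The right-hand side tends to zero faster than any power of $N$, so (11.3) completes the proof. □

## 12. The Number of Newton Steps

PROOF OF THEOREM 6.1. Every accepted $\theta$ is a power of two not less than $1/(128n)$. By Proposition 5.2, the algorithm therefore stops almost surely. Also, $\log_2\mu$ is always a multiple of $2^{-D-7}$. At most $N^2$ such values of $\mu$ lie in $[N^{-B},N]$, and we apply Proposition 6.2 to all of them.

At the starting pair, $|z\zeta-\mu e|\le\sqrt2\,\|G\|N^{-3/2}$. Hence the initial parameter satisfies $\mu_0\le1+1200\|G\|/\sqrt N$.

Using Proposition 7.2 as well, we see that the following hold except with probability $CN^{2-B/4}$:

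- $\mu_0\le N$;
- $\omega^2/(8n^2)>N^{-B}$;
- at every possible $\mu\in[N^{-B},N]$ there is an adapted norm with constant $K=C(\log N)^{13/2}$.

By Propositions 5.1 and 5.2, there are then $O(K^2\log N)$ stages, each of $O((\log\log N)^2)$ Newton steps. Choosing $B>4p+8$ proves the probability bound.

For the expectation, use the bound $\theta\ge1/(128n)$ on the exceptional event. The number of steps is always at most

$$CN(\log N)^2\log(8n^2\mu_0/\omega^2).$$

By Proposition 7.2, this quantity has second moment $O(N^2\log^6N)$. Take $p=3$. By the Cauchy–Schwarz inequality, the exceptional event contributes $o(1)$ to the expectation. □

## 13. Conclusions to Part II

On the square Gaussian problems, the exact optimum is reached in polylogarithmically many ordinary Newton steps. We add three remarks.

**(i) A linear subiteration scheme.** Iri and Imai suggested using one factorization for several corrections [9, Section 6.2]. That idea can be applied here. Under the hypotheses of Proposition 5.1, the map $f\mapsto f-R'(f_0)^{-1}R(f)$ sends the ball $\|f-f_0\|_*\le1/(6K^2)$ into itself, with Lipschitz constant at most $2/3$. One factorization per stage therefore suffices, with $O(\log N)$ back substitutions per trial.

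**(ii) Parallel time.** Linear systems can be solved in arithmetic depth $O(\log^2N)$ [4]. Hence, in the real-number model, square Gaussian matrix games can be solved exactly in expected polylogarithmic parallel time with polynomially many processors.

**(iii) What is not proved.** The result is asymptotic. Its exponent has not been optimized, and it gives no useful numerical bound at the sizes tested in [9]. The square shape is needed for Proposition 7.1, and the Gaussian law is essential in Section 9. We do not treat rectangular matrices, the integer distribution of [13], or the multiplicative barrier iteration itself.
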